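\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\cl}{\mathfrak{g}}
\newcommand{\Der}{\operatorname{Der}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sint}{{\textstyle\int}}
\newcommand{\ser}[1]{\re^{#1}\langle\langle X\rangle\rangle}

\title{A Jacobian Theorem for Multivariable Output Feedback\\
of Separable Finite Volterra Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
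Closing a feedback loop around systems described by finite Volterra series
usually produces an infinite Volterra series. This paper determines exactly
when it does not, for multivariable Fliess operators with separable kernels,
that is, with a finite dimensional realization. The main result is that the
assertion of the Jacobian conjecture holds for such elements of the output
feedback group: the inverse of $I+F_c$ is a finite Volterra series if and only
if the inverse of its linearization depends polynomially on the input. For $m$
inputs and degree $N\geq 2$, this condition reduces to $N-1$ operator
identities, whatever the dimension of the state. When it holds, the closed loop
has a triangular realization, and no input causes an escape on any interval
where the factors of the kernels are analytic. The necessity of the condition
and its finite form are proved for arbitrary formal kernels. Sufficiency is
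proved for separable kernels.
\end{abstract}

\section{Introduction}

A feedback loop made of two Fliess operators \cite{Fliess} is again a Fliess
operator. Gray, Duffaut Espinosa and Ebrahimi-Fard showed in \cite{GDE} that in
the multivariable case its generating series is found by inverting one element,
$I+F_c$, of the output feedback group, and that this inverse is given by the
antipode of a Fa\`a di Bruno Hopf algebra. Later work treated the combinatorics
of the antipode \cite{DEG}, the continuity of the group operations \cite{GPS},
and other kinds of feedback \cite{GE,VG}. The inverse is in general an infinite
expansion which converges only for small inputs and short times. This is so
even if $F_c$ is a finite Volterra series, and for that reason the classical
theory works with approximate, $p$th order inverses \cite{Schetzen}. The
question addressed here is when the inverse is itself a finite Volterra series,
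so that no truncation in the degree is needed. It is a multivariable question.
With one input, this happens only for affine systems.

The same question for a polynomial map $P$ of $m$ variables is Keller's problem
\cite{Keller,BCW,vdE}. If $P^{-1}$ is polynomial, then so is the inverse of the
Jacobian matrix of $P$, and the converse assertion is known as the Jacobian
conjecture. In a feedback loop, the Jacobian matrix becomes the linearized
return difference $I+DF_c[u]$, and its inverse is the \emph{sensitivity} of the
loop along the input $u$. The sensitivity always exists. What is in question is
whether it is polynomial in $u$, and whether that suffices.

This paper has three main contributions. The first is a finite test. If $F_c$
has $m$ inputs and degree $N\geq2$, then a polynomial sensitivity has degree at
most $(m-1)(N-1)$, and $N-1$ explicit identities decide whether it is
polynomial. No realization is assumed for this. The second and principal
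contribution is the Jacobian theorem: if $F_c$ is a finite Volterra series with
separable kernels, then polynomial sensitivity is necessary and sufficient for
the inverse to be a finite Volterra series. This class contains all polynomial
generating series, and all series, parallel and product connections of finite
dimensional, strictly proper linear systems with analytic coefficients. The
number of inputs, the degree and the state dimension are arbitrary. The third
contribution is the resulting criterion for the feedback product of two such
systems, together with a global existence theorem for the loops which satisfy
it. Nothing about Keller's problem itself is used or claimed. It is shown,
however, that each of two natural enlargements of the class of operators would
make the theorem contain that problem.

The closest earlier results are the following. Brockett \cite{Brockett}
characterized the realizable finite Volterra series by separability, and Crouch
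\cite{Crouch} found their cascade structure. Both start from a series already
known to be finite. Kawski \cite{Kawski} showed that a transitive nilpotent Lie
algebra of analytic vector fields is triangular in suitable local analytic
coordinates, but a polynomial output need not remain polynomial in such
coordinates. On the algebraic side, the role of nilpotent Jacobian matrices
comes from \cite{BCW,Yagzhev}, maps with strongly nilpotent Jacobian matrices
were triangularized in \cite{EH}, and the idea of obtaining a polynomial
inverse from the local nilpotence of derivations is due to Nousiainen and
Sweedler \cite{NS}. Two further ingredients are introduced here. One is a frame
of Lie brackets whose triangular shape survives every polynomial additive
feedback. The other is a theorem which triangularizes polynomial vector fields
from their linearizations whenever such a frame is present.

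Section~\ref{sec:prelim} collects the required facts on derivations and Fliess
operators. The finite test and the Jacobian theorem are proved in
Section~\ref{sec:main}. They are applied to the feedback product in
Section~\ref{sec:feedback}, which ends with the steering example of \cite{GDE}.
The last section states what remains unproved.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$ be an alphabet, $X^\ast$ the set of its words,
and $|\eta|$ the length of a word $\eta$. The set of formal power series
$c=\sum_\eta(c,\eta)\eta$ with coefficients in $\re^\ell$ is $\ser{\ell}$.
Throughout, $\OO=\re[[t]]$, and $\KK=\re((t))$ is its field of fractions. The
symbol $\sint$ denotes integration from $0$ to $t$, applied to the whole
product on its right.

\subsection{Derivations of Polynomial Rings}

Let $\Bbbk$ be a field of characteristic zero and $B$ a polynomial ring in $n$
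variables over $\Bbbk$. Any $n$ elements which generate $B$ as a
$\Bbbk$-algebra are called \emph{coordinates}. The $\Bbbk$-linear derivations of
$B$, or polynomial vector fields, form a free $B$-module $\Der(B)$ of rank $n$.
Their common kernel is $\Bbbk$. A derivation of $B$ is \emph{admissible} if it
maps $\Bbbk$ into $\Bbbk$. The bracket of an admissible derivation with an
element of $\Der(B)$ lies in $\Der(B)$. A finite set of derivations is
\emph{locally nilpotent} if each element of the ring is annihilated by all
sufficiently long products of them. The following is the slice theorem.

\begin{thm}[{\cite[Section 1.3]{vdE}}]\label{th:slice}
If $U$ is a locally nilpotent derivation of a commutative $\mathbb{Q}$-algebra
$A$, and $Us=1$, then $A$ is the polynomial ring in $s$ over $\ker U$.
\end{thm}

Next let $\nn$ be an $n$ dimensional nilpotent Lie algebra over $\Bbbk$, and let
$B$ be the ring of polynomial functions on the group $\exp\nn$. The elements of
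$\nn$ act on $B$ as left invariant vector fields, and every basis of $\nn$ is a
$B$-basis of $\Der(B)$. A basis $Y_1,\ldots,Y_n$ is a \emph{weak Malcev basis}
if the spaces $\nn_j=\operatorname{span}\{Y_1,\ldots,Y_j\}$ satisfy
$[\nn_j,\nn_j]\subseteq\nn_{j-1}$. In that case, the factorization
$\exp(\xi_nY_n)\cdots\exp(\xi_1Y_1)$ of a group element defines coordinates on
$B$, and
\begin{equation}\label{eq:malcev}
Y_j\xi_j=1,\qquad Y_j\xi_l=0\quad (l>j).
\end{equation}
See \cite[Section 1.2]{CG}. The proof removes one factor at a time by the
Campbell--Hausdorff formula and is valid over $\Bbbk$. Equation
\eqref{eq:malcev} holds because $\exp\nn_{j-1}$ is normal in $\exp\nn_j$.

\subsection{Fliess Operators and Finite Volterra Series}

For $u\in\OO^m$ put $u_0=1$, $E_\emptyset[u]=1$ and
$E_{x_i\eta}[u]=\sint u_iE_\eta[u]$. Every $c\in\ser{\ell}$ defines a formal
Fliess operator \cite{GW}
\[
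F_c:\OO^m\to\OO^\ell:u\mapsto\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u].
\]
The operator determines the series. Indeed, replacing $u(t)$ by
$u(\varepsilon t)$ separates words of different lengths, and for polynomial $c$
the claim is the uniqueness theorem of \cite{Fliess}. The operators $I+F_c$,
$c\in\ser{m}$, form a group under composition, the \emph{output feedback group}
\cite[Theorem 2]{GDE}. The inverse of $I+F_c$ is written $I+F_{c^{-1}}$.

The \emph{degree} of a word is the number of its letters other than $x_0$. Let
$c^{(k)}$ be the part of $c$ supported on words of degree $k$, and let $\deg c$
be the supremum of the $k$ with $c^{(k)}\neq0$. Then $F_c$ is a \emph{finite
Volterra series} when $\deg c<\infty$. More generally, a map $P$ defined on
$\OO^m$ has \emph{degree at most $p$} if, for every $u$, $P[\lambda u]$ is a
polynomial of degree at most $p$ in $\lambda\in\re$. The two notions agree for
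Fliess operators, since $F_c[\lambda u]=\sum_k\lambda^kF_{c^{(k)}}[u]$. Each
$F_{c^{(k)}}$ is the diagonal of a $k$-linear map, so compositions of operators
of finite degree have finite degree.

Let $\Sep$ be the set of finite sums of operators
\begin{equation}\label{eq:separable}
u\mapsto\varphi_0\,\sint\varphi_1u_{i_1}\,\sint\varphi_2u_{i_2}\cdots
\sint\varphi_ku_{i_k},\qquad k\geq0,\quad\varphi_j\in\OO,\quad 1\leq i_j\leq m.
\end{equation}
A series $c$ is \emph{separable} if every component of $F_c$ is in $\Sep$. In
particular, a separable series has finite degree. A \emph{realization} of $c$ is
a finite dimensional system
\[
\dot z=g_0(t,z)+\sum_{i=1}^mu_ig_i(t,z),\qquad z(0)=0,\qquad F_c[u]=h(t,z),
\]
whose data are formal power series in $(t,z)$. The coefficients of $c$ are then
the iterated Lie derivatives of $h$ along $\partial_t+g_0,g_1,\ldots,g_m$,
evaluated at the origin. The next lemma is essentially in \cite{Brockett}. The
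converse of its second part is given by \eqref{eq:open} below.

\begin{lem}\label{le:separable}
(1) If $c$ and $d$ are separable and of compatible dimensions, then
$F_d\circ F_c$ and $F_d\circ(I+F_c)$ have separable generating series.
(2) A series of finite degree which has a realization is separable.
\end{lem}

\begin{proof}
By definition, $\Sep$ is an $\OO$-module closed under $P\mapsto\sint u_iP$. It is
closed under products by the shuffle identity. It is closed under $\sint$
because
$\sint\varphi\,\sint u_iP=(\sint\varphi)\,\sint u_iP-\sint u_i(\sint\varphi)P$.
This proves (1). For (2), expand the state as
$z[\lambda u]=\sum_k\lambda^kz^{(k)}$. For $k\geq1$,
\[
\dot z^{(k)}=\partial_zg_0(t,z^{(0)})\,z^{(k)}+P_{k,0}+\sum_{i=1}^mu_iP_{k,i},
\]
where the $P_{k,i}$ are polynomials over $\OO$ in $z^{(1)},\ldots,z^{(k-1)}$. By
variation of constants and induction, the entries of $z^{(k)}$ are in $\Sep$.
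Each $F_{c^{(k)}}$ is a polynomial over $\OO$ in $z^{(1)},\ldots,z^{(k)}$.
\end{proof}

\section{Jacobian Theorem for the Output Feedback Group}\label{sec:main}

\subsection{The Jacobian Condition}

Let $\VV$ be the ring of operators on $\OO$ of the form
\[
w\mapsto aw+\int_0^t\kappa(t,s)w(s)\,ds,\qquad a\in\re,\quad\kappa\in\re[[t,s]].
\]
The kernel $\kappa$ is determined by the operator, as is seen by taking $w=t^j$,
$j\geq0$, and separating homogeneous parts. If
$\kappa=\sum_ja_j(t)(t-s)^j/j!$, then the operator is
$a+\sum_ja_j\sint^{j+1}$. Taylor's formula gives the commutation rule
$\sint\circ\varphi=\sum_j(-1)^j\varphi^{(j)}\sint^{j+1}$, which is also the
rule obeyed by $\partial^{-1}$. Hence $\VV$ embeds in the division ring
$\Psi=\KK((\partial^{-1}))$ of formal pseudodifferential operators, which goes
back to Schur \cite{Schur}.

The linearization of $F_c$ at $u$ is
$DF_c[u]w=\frac{d}{d\varepsilon}F_c[u+\varepsilon w]|_{\varepsilon=0}$. By
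induction on $|\eta|\geq1$, $DE_\eta[u]$ is an integral operator whose kernel
vanishes to order at least $|\eta|-1$ at the origin. So $DF_c[u]$ is a matrix
over $\VV$. For $c\in\ser{m}$, the Neumann series defines the
\emph{sensitivity}
\[
S[u]=(I+DF_c[u])^{-1}\in\VV^{m\times m}.
\]

\begin{defn}
A series $c\in\ser{m}$ of finite degree satisfies the \emph{Jacobian condition}
if $S[\lambda u]$ is a polynomial in $\lambda$ for every $u\in\OO^m$.
\end{defn}

Suppose $\deg c\leq N$ with $N\geq2$. Then
$I+DF_c[\lambda u]=\sum_{j=0}^{N-1}\lambda^jJ_j$, where $J_0=I+DF_{c^{(1)}}$ does
not depend on $u$, and $J_j=DF_{c^{(j+1)}}[u]$ for $j\geq1$. Thus
$S[\lambda u]=\sum_k\lambda^kS_k[u]$, where $S_k=0$ for $k<0$ and
\begin{equation}\label{eq:recursion}
S_0=J_0^{-1},\qquad S_k=-J_0^{-1}\sum_{j=1}^{N-1}J_jS_{k-j}\quad(k\geq1).
\end{equation}
The kernel of $S_k$ vanishes to order at least $k$, so the sum is finite in each
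Taylor coefficient. The Jacobian condition says that, for each $u$, only
finitely many $S_k[u]$ are nonzero.

\begin{thm}\label{th:test}
Let $c\in\ser{m}$ have degree at most $N$, $N\geq2$. Then $c$ satisfies the
Jacobian condition if and only if
\begin{equation}\label{eq:test}
S_k[u]=0\quad\text{for all }u\in\OO^m\text{ and }(m-1)(N-1)<k\leq m(N-1).
\end{equation}
In this case $S$ has degree at most $(m-1)(N-1)$.
\end{thm}

\begin{proof}
Fix $u$ and put $q=m(N-1)$. Stack $S_k,S_{k-1},\ldots,S_{k-N+2}$ into a
$q\times m$ matrix $T_k$. By \eqref{eq:recursion}, $T_k=C^kT_0$ for a block
companion matrix $C\in\VV^{q\times q}$. The kernels of the powers of $C$ are
subspaces of the right $\Psi$-vector space $\Psi^q$. They increase strictly
until they become stationary, so they are stationary from $C^q$ on. Therefore
$T_k=0$ for large $k$ if and only if $T_q=0$, which is \eqref{eq:test}. Then
$T_k=0$ for all $k\geq q$, and the bound follows.
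\end{proof}

If $c=c^{(N)}$ is homogeneous, then \eqref{eq:test} is the single identity
$(DF_c[u])^m=0$.

\begin{exam}\label{ex:chain}
Let the $i$-th component of $F_c[u]$ be $(\sint u_{i+1})^N$ for $i<m$ and zero
for $i=m$. Then $S_{(m-1)(N-1)}[u]=(-DF_c[u])^{m-1}$, which is nonzero when all
the $u_i$ are. So the bound in Theorem~\ref{th:test} is attained. Here
$\deg c^{-1}=N^{m-1}$.
\end{exam}

The main result can now be stated.

\begin{thm}\label{th:main}
Let $c\in\ser{m}$ have finite degree.
\begin{enumerate}
\item[(1)] If $c^{-1}$ has finite degree, then $c$ satisfies the Jacobian
condition.
\item[(2)] If $c$ is separable and satisfies the Jacobian condition, then
$c^{-1}$ has finite degree and is separable.
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{sub:proof}. It rests on the purely algebraic
theorem presented next.

\subsection{A Triangularization Theorem}

Let $B$ be a polynomial ring in $n$ variables over a field $\Bbbk$ of
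characteristic zero.

\begin{defn}
Let $\LL$ be a set of admissible derivations of $B$.
\begin{enumerate}
\item[(1)] $\LL$ is \emph{unipotent} if there is a finite sequence
$W_1,\ldots,W_q$ which generates the $B$-module $\Der(B)$ and satisfies
\begin{equation}\label{eq:unipotent}
[Y,W_l]\in BW_1+\cdots+BW_{l-1}\qquad(Y\in\LL,\ 1\leq l\leq q).
\end{equation}
\item[(2)] $\LL$ is \emph{triangular} if there are coordinates
$\zeta_1,\ldots,\zeta_n$ such that
$Y\zeta_j\in\Bbbk[\zeta_1,\ldots,\zeta_{j-1}]$ for all $Y\in\LL$ and all $j$.
\item[(3)] A \emph{unitriangular frame} is a sequence $Z_1,\ldots,Z_n$ in
$\Der(B)$ such that, in some coordinates, $Z_j\xi_j=1$ and $Z_j\xi_l=0$ for
$l>j$.
\end{enumerate}
\end{defn}

A unitriangular frame is a $B$-basis of $\Der(B)$, so its common kernel is
$\Bbbk$. It need not be triangular, because the polynomials $Z_j\xi_l$, $l<j$,
are arbitrary. An example is
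$Z_1=\partial_{\xi_1}$, $Z_2=\partial_{\xi_2}+\xi_1^2\partial_{\xi_1}$.

Two elementary remarks will be used. First, for a fixed sequence $W_l$, the
admissible derivations $Y$ satisfying \eqref{eq:unipotent} are closed under sums,
brackets and multiplication by $\Bbbk$. Second, if a finite set $\LL$ is
triangular, then positive integer weights can be given successively to
$\zeta_1,\ldots,\zeta_n$ so that each $Y\zeta_j$ has smaller weighted degree
than $\zeta_j$. Such weights are called \emph{adapted}. Modulo terms of lower
weighted degree, $Y\in\LL$ then acts on a polynomial only through its
coefficients. Hence no member of $\LL$ raises the weighted degree, and the
$\Bbbk$-linear members lower it.

\begin{lem}\label{le:descent}
Let $\LL$ be unipotent. Suppose it contains a finite, locally nilpotent set
$\mathcal{Z}\subset\Der(B)$ with common kernel $\Bbbk$. Then $\LL$ is triangular.
\end{lem}

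\begin{proof}
A chain of $\LL$-stable $\Bbbk$-subalgebras $B=B_0\supset B_1\supset\cdots$ is
constructed, together with locally nilpotent $\Bbbk$-derivations $U_j$ of
$B_{j-1}$ and elements $s_j\in B_{j-1}$, such that
\[
U_j\text{ commutes with }\LL,\qquad B_j=\ker U_j,\qquad U_js_j=1.
\]
By Theorem~\ref{th:slice}, $B_{j-1}$ is then the polynomial ring $B_j[s_j]$.
Suppose that $j\geq0$ steps are complete and $B_j\neq\Bbbk$. The algebra $B_j$ is
finitely generated, as it is a quotient of $B$.

Take the least $l$ for which $W_l$ does not vanish on $B_j$, and let
$U:B_j\to B$ be its restriction. By \eqref{eq:unipotent}, $YU=UY$ on $B_j$ for
all $Y\in\LL$. Suppose that the values of $U$ lie in $B_{i-1}$, where $i\leq j$.
Since $U_i$ is $B_j$-linear, each $U_i^pU$ is a derivation $B_j\to B_{i-1}$
commuting with $\LL$. It is zero for large $p$, because it vanishes on the
generators of $B_j$. The last nonzero $U_i^pU$ has its values in $B_i$, and it
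replaces $U$. Doing this for $i=1,\ldots,j$ yields a nonzero $\Bbbk$-derivation
$U_{j+1}$ of $B_j$ which commutes with $\LL$.

Suppose $b\in B_j$ is annihilated by all products of $p\geq1$ elements of
$\mathcal{Z}$. The products of $p-1$ elements then map $b$ into $\Bbbk$, so they
annihilate $U_{j+1}b$. By induction, $U_{j+1}^pb=0$. Thus $U_{j+1}$ is locally
nilpotent. Now choose $b$ with $U_{j+1}b\neq0$, and a longest product $P$ of
elements of $\mathcal{Z}$ with $PU_{j+1}b\neq0$. Then $U_{j+1}Pb=PU_{j+1}b$ is a
nonzero element of $\Bbbk$, so a multiple of $Pb$ serves as $s_{j+1}$.

Each step lowers the transcendence degree by one, so the chain ends with
$B_n=\Bbbk$. Finally, $U_j(Ys_j)=Y(1)=0$, that is,
$Ys_j\in B_j=\Bbbk[s_{j+1},\ldots,s_n]$. The required coordinates are
$s_n,\ldots,s_1$.
\end{proof}

\begin{thm}\label{th:triangular}
A unipotent set of admissible derivations which contains a unitriangular frame
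is triangular.
\end{thm}

\begin{proof}
The proof is by induction on $n$, for all fields $\Bbbk$ at once. The case $n=0$
is trivial. By Lemma~\ref{le:descent}, it suffices to show that the frame
$\mathcal{Z}=\{Z_1,\ldots,Z_n\}$ is locally nilpotent. Put
\[
\tau=\xi_n,\qquad\Bbbk'=\Bbbk(\tau),\qquad B'=\Bbbk'[\xi_1,\ldots,\xi_{n-1}].
\]
All the $Z_j$ extend to admissible derivations of $B'$ over $\Bbbk'$. The first
$n-1$ form a unitriangular frame there, while $Z_n$ acts on $\Bbbk'$ as
$d/d\tau$.

\emph{Step 1: $\mathcal{Z}$ is unipotent on $B'$.} Let $r$ be the least index with
$W_r\tau\neq0$. For $Z\in\mathcal{Z}$,
\[
Z(W_r\tau)=[Z,W_r]\tau+W_r(Z\tau)=0.
\]
So $W_r\tau\in\Bbbk$, and it can be normalized to $1$. The map
$\Pi W=W-(W\tau)W_r$ is a $B$-linear projection of $\Der(B)$ onto
$V=\{W:W\tau=0\}$. Hence the fields $W_l'=\Pi W_l$ generate $V$ over $B$, and
they generate $\Der(B')$ over $B'$. Since $Z\tau$ is constant, $[Z,W_l']\in V$.
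In addition,
\[
[Z,W_l']\in BW_1+\cdots+BW_{l-1}.
\]
Indeed, $W_l'=W_l$ for $l<r$, $W_r'=0$, and $W_l'-W_l\in BW_r$ for $l>r$.
Applying $\Pi$ gives \eqref{eq:unipotent} for the sequence $W_l'$.

\emph{Step 2: a filtration of $B$.} By the induction hypothesis, $\mathcal{Z}$ is
triangular on $B'$ in some coordinates $\zeta_1,\ldots,\zeta_{n-1}$. Choose
adapted weights. Let $B'_{\leq p}$ consist of the elements of weighted degree at
most $p$, and put $B_{\leq p}=B\cap B'_{\leq p}$, so that $B_{\leq-1}=0$. Then
\[
Z_jB_{\leq p}\subseteq B_{\leq p-1}\quad(j<n),\qquad
Z_nB_{\leq p}\subseteq B_{\leq p}.
\]
The elements of $B_{\leq p}$ have bounded degree in $\xi_1,\ldots,\xi_{n-1}$, so
$B_{\leq p}$ is a finitely generated $\Bbbk[\tau]$-module. The quotient
$Q=B_{\leq p}/B_{\leq p-1}$ embeds in $B'_{\leq p}/B'_{\leq p-1}$. In the basis
of monomials in $\zeta$, the elements of $Q$ are vectors of rational functions
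of $\tau$, and $Z_n$ acts by differentiating the entries. These entries have a
common denominator, since $Q$ is finitely generated. But $Q$ is stable under
$Z_n$, and each differentiation raises the order of a pole. Therefore all the
entries are polynomials, and $Z_n$ is locally nilpotent on $Q$.

\emph{Step 3: $\mathcal{Z}$ is locally nilpotent on $B$.} Given
$b\in B_{\leq p}$, choose $k$ with $Z_n^kb\in B_{\leq p-1}$. Any product of at
least $k$ elements of $\mathcal{Z}$, applied to $b$, passes through $Z_n^kb$ or
through some $Z_jZ_n^ib$ with $j<n$ and $i<k$. These are finitely many elements
of $B_{\leq p-1}$. Induction on $p$ finishes the proof.
\end{proof}

\subsection{Proof of the Jacobian Theorem}\label{sub:proof}

Let $c\in\ser{m}$ be separable of degree at most $N$, $N\geq2$. Write $F_c$ in
terms of operators \eqref{eq:separable} with $k\leq N$. Choose $\re$-linearly
independent $\varphi_1,\ldots,\varphi_r\in\OO$, $r\geq1$, whose span contains all
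the functions under the integral signs. Let $\mathfrak{f}$ be the free nilpotent
real Lie algebra of step $N$ on generators $e_{a,i}$, $1\leq a\leq r$,
$1\leq i\leq m$. View its elements as left invariant vector fields on
$\exp\mathfrak{f}$, in exponential coordinates $z_1,\ldots,z_n$ relative to a
homogeneous basis. Put $g_i=\sum_a\varphi_ae_{a,i}$. By Chen's theorem
\cite{Chen}, the iterated integrals of length at most $N$ of the signals
$\varphi_au_i$ are polynomials in the state driven by these fields. Hence $c$ has
a realization
\begin{equation}\label{eq:open}
\dot z=\sum_{i=1}^mu_ig_i(t,z),\qquad z(0)=0,\qquad
F_c[u]=h(t,z),\qquad h\in\OO[z]^m.
\end{equation}
Each $z_j[u]$ is homogeneous in $u$ of a degree between $1$ and $N$.

Setting $v=u+F_c[u]$ gives $u=v-h(t,z)$. So $c^{-1}$ is realized by the output
$-h$, the input fields $g_i$ and the drift
\[
f=\partial_t-\sum_{i=1}^mh_ig_i.
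\]
From now on $\Bbbk=\KK$ and $B=\KK[z]$. Then $g_i\in\Der(B)$, while $\partial_t$
and $f$ are admissible. Let $\nn$ and $\cl$ be the smallest $\KK$-Lie subalgebras
of $\Der(B)$ which contain $g_1,\ldots,g_m$ and are stable under $\ad\partial_t$
and $\ad f$, respectively. They are the open-loop and closed-loop Lie algebras.
The Wronskian of $\varphi_1,\ldots,\varphi_r$ is nonzero, so $\nn$ contains every
$e_{a,i}$. Thus $\nn=\KK\otimes\mathfrak{f}$.

\begin{lem}\label{le:injective}
Let $b\in\OO[z]$. If $b(t,z[u])=0$ for all $u$, then $b=0$. If
$u\mapsto b(t,z[u])$ has degree at most $p$, then $b$ has degree at most $p$ in
$z$.
\end{lem}

\begin{proof}
The polynomials vanishing on all trajectories form an ideal $\mathfrak{a}$ of
$\OO[z]$. They are those whose iterated Lie derivatives along
$\partial_t,g_1,\ldots,g_m$ all vanish at the origin. So $\mathfrak{a}$ is stable
under these derivations. The ideal $\KK\mathfrak{a}$ of $B$ is then stable under
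$\nn$, and thus under $B\nn=\Der(B)$. If it were nonzero it would contain $1$.
Then $\mathfrak{a}$ would contain a nonzero element of $\OO$, which is
impossible. For the second claim, give $z_j$ as its weight the degree of $z_j[u]$
in $u$, and apply the first claim to the homogeneous parts of $b$ of weight
greater than $p$.
\end{proof}

The next lemma is where the additive form of the feedback is used. It does not
require the Jacobian condition.

\begin{lem}\label{le:frame}
The closed-loop Lie algebra $\cl$ contains a unitriangular frame.
\end{lem}

\begin{proof}
In view of \eqref{eq:malcev}, it suffices to find a weak Malcev basis
$Y_1,\ldots,Y_n$ of $\nn$ and fields $Z_j\in\cl$ with $Z_j-Y_j\in B\nn_{j-1}$.
The $\KK$-Lie algebra generated by $g_1,\ldots,g_m$ is nilpotent and lies in
$\nn\cap\cl$. Begin with a weak Malcev basis of it, and take $Z_j=Y_j$ for these
elements.

Suppose that the first $j$ pairs have been found, with
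$g_1,\ldots,g_m\in\nn_j\neq\nn$. Call $(Y,Z)$ a \emph{matched pair} if it is
$(\partial_t,f)$, or if
\[
Y\in\nn\setminus\nn_j,\qquad Z\in\cl,\qquad Z-Y\in B\nn_j.
\]
Note that $f-\partial_t\in B\nn_j$ as well. Let $(Y,Z)$ be a matched pair such
that $Y$ does not normalize $\nn_j$. Take the least $i\leq j$ with
$[Y_i,Y]\notin\nn_j$, and write $Z_i=Y_i+\sum_{l<i}b_lY_l$. The module $B\nn_j$
is closed under brackets. Hence, modulo $B\nn_j$,
\[
[Z_i,Z]\equiv[Z_i,Y]
=[Y_i,Y]+\sum_{l<i}\bigl(b_l[Y_l,Y]-(Yb_l)Y_l\bigr)\equiv[Y_i,Y],
\]
where the last step uses the choice of $i$. So $([Y_i,Y],[Z_i,Z])$ is again a
matched pair.

By the minimality of $\nn$, the derivation $\partial_t$ does not normalize
$\nn_j$. The construction can therefore be started at $(\partial_t,f)$ and
repeated. Since $\nn$ is nilpotent, it stops at a matched pair in which
$Y\in\nn\setminus\nn_j$ normalizes $\nn_j$. This pair is taken as
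$(Y_{j+1},Z_{j+1})$.
\end{proof}

\begin{lem}\label{le:unipotent}
If $c$ satisfies the Jacobian condition, then $\{f,g_1,\ldots,g_m\}$ is
unipotent.
\end{lem}

\begin{proof}
Along the trajectory $z=z[u]$ of \eqref{eq:open}, define
$\Phi=\Phi[u]\in GL_n(\OO)$ by
\[
\dot\Phi=A\Phi,\qquad\Phi(0)=I,\qquad
A=\sum_{i=1}^m\bigl(u_i\,\partial_zg_i-g_i\,\partial_zh_i\bigr).
\]
This is the transition matrix of the linearized closed loop. Let
$\WW\cong\OO[z]^n$ be the module of vector fields with coefficients in $\OO[z]$.
For $W\in\WW$ put $\widehat W[u]=\Phi^{-1}W(t,z)$ and
\[
\nabla_0W=[\partial_t,W]+\sum_{i=1}^m(Wh_i)g_i,\qquad
\nabla_iW=[g_i,W]\quad(1\leq i\leq m).
\]
Direct calculation gives
\begin{equation}\label{eq:nabla}
\frac{d}{dt}\widehat W=\sum_{i=0}^mu_i\,\widehat{\nabla_iW},\qquad
[f,W]=\nabla_0W-\sum_{i=1}^mh_i\nabla_iW.
\end{equation}
Repeated integration of the first identity shows that $\widehat W$ is a Fliess
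operator, whose generating series satisfies
$\sigma(W)=W(0,0)+\sum_{i=0}^mx_i\,\sigma(\nabla_iW)$. Let $\WW_p$ be the
$\OO$-module of all $W$ for which $\widehat W$ has degree at most $p$. Then
\begin{equation}\label{eq:filtration}
\nabla_0\WW_p\subseteq\WW_p,\qquad
\nabla_i\WW_p\subseteq\WW_{p-1}\quad(i\geq1),\qquad\WW_{-1}=0,
\end{equation}
the last by Lemma~\ref{le:injective}.

\emph{Step 1: $\Phi^{-1}$ has finite degree.} A variation $w$ of $v$ produces the
variation $\delta z=Dz[u]S[u]w$ of the state. It satisfies
$\delta\dot z=A\,\delta z+\sum_ig_iw_i$. So the kernel of $Dz[u]S[u]$ has the
columns
\[
\Phi(t)\Phi(s)^{-1}g_i(s,z(s))\in\re[[t,s]]^n.
\]
By Theorem~\ref{th:test}, this operator, and hence its kernel, has degree at most
$m(N-1)$ in $u$. Setting $t=0$ shows that $g_i\in\WW_{m(N-1)}$.

The union $\WW_\infty$ of the $\WW_p$ is an $\OO[z]$-module. By \eqref{eq:nabla}
and \eqref{eq:filtration}, it is stable under $\ad g_i$ and $\ad f$. The
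$B$-module $\KK\WW_\infty$ is therefore stable under $\ad f$ and $\ad\cl$. Since
it contains the $g_i$, it contains $\cl$, and by Lemma~\ref{le:frame} it equals
$\Der(B)$. Thus $t^k\partial_{z_j}\in\WW_\infty$ for some $k$ and all $j$. A
factor $t^k$ does not affect the degree in $u$. So
$\partial_{z_j}\in\WW_\infty$, which says that the columns of $\Phi^{-1}$ have
finite degree.

\emph{Step 2: each $\WW_p$ is finitely generated.} Fix $u$. The nonzero polynomial
$\Delta=\det\Phi[\lambda u]^{-1}\in\OO[\lambda]$ satisfies
\[
\partial_t\Delta=-(\operatorname{tr}A[\lambda u])\,\Delta,\qquad
\operatorname{tr}A[\lambda u]\in\OO[\lambda].
\]
As $\OO$ is a domain, comparing degrees in $\lambda$ shows that the trace is
independent of $\lambda$. Hence so is $\Delta$. By Cramer's rule, $\Phi$ has
degree at most some $p_0<\infty$. If $W\in\WW_p$, then $W(t,z)=\Phi\widehat W$
has degree at most $p+p_0$ in $u$. By Lemma~\ref{le:injective}, the components of
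$W$ have degree at most $p+p_0$ in $z$. Since $\OO$ is a principal ideal domain,
$\WW_p$ is free of finite rank.

\emph{Step 3: the sequence $W_l$.} For $\varphi\in\OO$,
$\nabla_0(\varphi W)=\dot\varphi W+\varphi\nabla_0W$. In any basis of $\WW_p$,
the equation $\nabla_0W=0$ is therefore a linear differential system with
coefficients in $\OO$. Its fundamental matrix is invertible over $\OO$, so it
gives a basis of $\WW_p$ annihilated by $\nabla_0$. List such bases of
$\WW_0,\WW_1,\ldots,\WW_p$ one after another, with $p$ so large that $\WW_p$
contains all the $\partial_{z_j}$. The resulting sequence generates $\Der(B)$. By
\eqref{eq:nabla} and \eqref{eq:filtration}, it satisfies \eqref{eq:unipotent} for
$Y=f,g_1,\ldots,g_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) By the chain rule,
$S[\lambda u]=I+DF_{c^{-1}}\bigl[\lambda u+F_c[\lambda u]\bigr]$. This is a
polynomial in $\lambda$ when both series have finite degree.

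(2) By Lemma~\ref{le:unipotent} and the closure properties of
\eqref{eq:unipotent}, the set $\cl\cup\{f\}$ is unipotent. By
Lemma~\ref{le:frame} and Theorem~\ref{th:triangular}, it is triangular. Choose
weights adapted to $\{f,g_1,\ldots,g_m\}$, and let $p$ bound the weighted degrees
of the components of $h$. Each $g_i$ lowers the weighted degree, and $f$ does not
raise it. So every iterated Lie derivative of $h$ which involves more than $p$
factors $g_i$ is zero in $\OO[z]\subset B$. Hence $\deg c^{-1}\leq p$. Since
$c^{-1}$ has a realization, it is separable by Lemma~\ref{le:separable}.
\end{proof}

\subsection{Consequences and Examples}

The theorem has a state space form. It shows that the nilpotence of the
closed-loop Lie algebra, which is only a condition on brackets, already forces a
finite inverse.

\begin{thm}\label{th:state}
Let $c\in\ser{m}$ be separable, with the realization \eqref{eq:open}. The
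following are equivalent: (1) $c^{-1}$ has finite degree; (2)
$\{f,g_1,\ldots,g_m\}$ is triangular over $\KK$; (3) $\cl$ is nilpotent.
\end{thm}

\begin{proof}
The equivalence of (1) and (2) is contained in the previous proof. Given (2),
every element of $\cl$ lowers an adapted weighted degree. Long brackets then
annihilate all the coordinates, which gives (3).

Assume (3). Let $V_p\subseteq\Der(B)$ be the $\KK$-space annihilated by all
products of $p$ operators $\ad Y$, $Y\in\cl$. Then $V_0=0$,
$[g_i,V_p]\subseteq V_{p-1}$, $[f,V_p]\subseteq V_p$, and $\cl\subseteq V_p$ for
large $p$. Take the frame $Z_j$ of Lemma~\ref{le:frame}. A field which commutes
with all the $Z_j$ and vanishes at $z=0$ is zero, because its lowest homogeneous
part has zero derivative along the basis $Z_j(0)$. So the map
\[
V_p\to V_{p-1}^n:W\mapsto([Z_1,W],\ldots,[Z_n,W])
\]
has a kernel of dimension at most $n$, and all the $V_p$ are finite dimensional.
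Hence $V_p\cap\WW$ is a free $\OO$-module of finite rank which spans $V_p$ and is
stable under $\ad f$. As in Step~3 of Lemma~\ref{le:unipotent}, it has a basis
annihilated by $\ad f$. Listing these bases shows that $\cl\cup\{f\}$ is
unipotent. Theorem~\ref{th:triangular} now gives (2).
\end{proof}

\begin{coro}\label{co:siso}
If $m=1$ and both $c$ and $c^{-1}$ have finite degree, then $\deg c\leq1$.
\end{coro}

\begin{proof}
By Theorems~\ref{th:test} and \ref{th:main}(1), $S[\lambda u]$ is independent of
$\lambda$. So $(j+1)F_{c^{(j+1)}}[u]=J_ju=0$ for all $j\geq1$ and all $u$.
\end{proof}

In the next corollary, no bound is assumed on the degrees of the inverses or on
the dimensions of any realizations.

\begin{coro}
Let a separable series $c\in\ser{m}$ be the coefficientwise limit of series of
degree at most $N$, each having an inverse of finite degree. Then $c^{-1}$ has
finite degree.
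\end{coro}

\begin{proof}
It may be assumed that $N\geq2$. For fixed $u$, each Taylor coefficient of the
kernel of $S_k[u]$ is a polynomial in finitely many coefficients of the series.
So \eqref{eq:test} passes to the limit, and Theorem~\ref{th:main}(2) applies.
\end{proof}

\begin{exam}
The triangular form in Theorem~\ref{th:state} concerns the state and need not be
visible in the input channels. Let $G=G_2\circ G_1$, where
\[
G_1[u]=\bigl(u_1+(\sint u_2)^2,\;u_2\bigr),\qquad
G_2[u]=\bigl(u_1,\;u_2+(\sint u_1)^2\bigr).
\]
Both $G$ and $G^{-1}$ have degree four, and $G^k$ has degree $4^k$. In contrast,
if $\deg c\leq N$ and the $i$-th component of $F_c$ depends only on the $u_j$
with $j>i$, then all the iterates of $I+F_c$ have degree at most $N^{m-1}$. So no
conjugation by an operator of finite degree with an inverse of finite degree
brings $G$ to that form.
\end{exam}

\begin{exam}\label{ex:keller}
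The theorem is not a consequence of causality alone. Let $P=\mathrm{id}+H$ be a
polynomial map of $\re^m$ with $\det DP=1$, where $H$ has no constant or linear
terms. First allow a state dependent direct feedthrough, as in the affine
feedback group of \cite{GE}, and consider
\[
G[u]=DP(\sint u)\,u=\frac{d}{dt}P(\sint u).
\]
The inverse of its linearization is
$w\mapsto\frac{d}{dt}\bigl(DP(\sint u)^{-1}\sint w\bigr)$, which is polynomial in
$u$. But $G^{-1}[v]=\frac{d}{dt}P^{-1}(\sint v)$ has finite degree exactly when
the formal inverse of $P$ is a polynomial. Alternatively, keep the identity
feedthrough and let $G[u]=u+H(u)$ with all products read as convolutions. Then
$G-I$ is strictly causal, but in general it is not a Fliess operator. The Laplace
transform turns $G$ into $P$, and the same two conclusions hold. Thus, extending
Theorem~\ref{th:main}(2) to either class would include Keller's problem in
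dimension $m$.
\end{exam}

\section{Feedback Product}\label{sec:feedback}

Let $F_c$ be a plant with $m$ inputs and $\ell$ outputs, and let $F_d$ be a
controller with $\ell$ inputs and $m$ outputs. Write
$F_{d\circ c}=F_d\circ F_c$. The loop equations
\begin{equation}\label{eq:loop}
y=F_c[u],\qquad u=v+F_d[y]
\end{equation}
have the solution $y=F_{c@d}[v]$. By the formula for the feedback product in
\cite[Section 4]{GDE},
\begin{equation}\label{eq:product}
F_{c@d}=F_c\circ(I+F_{e^{-1}}),\qquad e=-d\circ c.
\end{equation}

\begin{thm}\label{th:product}
Let $c$ and $d$ be separable. Then $c@d$ has finite degree if and only if, for
every $u\in\OO^m$,
\begin{equation}\label{eq:return}
\bigl(I-DF_d[F_c[\lambda u]]\,DF_c[\lambda u]\bigr)^{-1}
\end{equation}
is a polynomial in $\lambda$. In this case $c@d$ is separable. If
$\deg(d\circ c)\leq N$, $N\geq2$, then the condition is equivalent to the
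identities \eqref{eq:test} for $e$.
\end{thm}

\begin{proof}
The series $e$ is separable by Lemma~\ref{le:separable}, and \eqref{eq:return} is
its sensitivity at $\lambda u$. If this is polynomial, then $e^{-1}$ is separable
by Theorem~\ref{th:main}(2). So is $c@d$, by \eqref{eq:product} and
Lemma~\ref{le:separable}. Conversely, \eqref{eq:loop} gives
$F_{e^{-1}}=F_d\circ F_{c@d}$. So $e^{-1}$ has finite degree whenever $c@d$ does,
and Theorem~\ref{th:main}(1) applies. The last statement is
Theorem~\ref{th:test}.
\end{proof}

The criterion involves only formal series at $t=0$. The next theorem shows that
it nevertheless controls the loop for inputs of any size.

\begin{thm}\label{th:global}
Let $F_c$ and $F_d$ be finite sums of operators \eqref{eq:separable} in which all
the functions $\varphi_j$ are real analytic on $[0,T]$. Suppose the condition of
Theorem~\ref{th:product} holds. Then \eqref{eq:loop} has a unique solution on
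$[0,T]$ for every $v\in L_1^m[0,T]$. The output is given on the whole interval by
a finite Volterra series in $v$ with analytic separable kernels.
\end{thm}

\begin{proof}
The real analytic functions on $[0,T]$ form a principal ideal domain $\OO_T$,
which embeds in $\OO$ by Taylor expansion. The identities used for
Lemma~\ref{le:separable}(1) hold over $\OO_T$ and for integrable inputs. So $e$
has a realization \eqref{eq:open} over $\OO_T$, and \eqref{eq:loop} is equivalent
to the differential equation $\dot z=\sum_i(v_i-h_i)g_i$ with $u=v-h$.

Let $M_p$ be the $\OO_T$-module spanned by those iterated Lie derivatives of the
$z_j$ and $h_i$ along $f,g_1,\ldots,g_m$ which involve at least $p$ factors $g_i$.
Thus $z_j,h_i\in M_0$. By Theorem~\ref{th:state}(2) and the use of adapted
weights, the elements of $M_0$ have bounded degree in $z$, and $M_p=0$ for large
$p$. In particular, each $M_p$ is finitely generated. Let $\mu_p$ be a column of
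generators. Since $fM_p\subseteq M_p$ and $g_iM_p\subseteq M_{p+1}$, every local
solution satisfies
\[
\dot\mu_p=A_p(t)\mu_p+\sum_{i=1}^mv_iB_{p,i}(t)\mu_{p+1},
\]
where the matrices have entries in $\OO_T$. This is a linear system with
integrable coefficients. So $\mu_0$, and with it $z$, stays bounded, and the
solution extends to $[0,T]$. Variation of constants, applied in order of
decreasing $p$, expresses $h$ as a finite sum of operators \eqref{eq:separable}
in $v$ over $\OO_T$. The same then holds for $y=F_c[v-h]$.
\end{proof}

\begin{exam}
The small angle model of the differential axle in \cite{GDE} has the generating
series $c=(x_1,x_1x_2)$. Consider any separable affine controller
$F_d[y]=F_d[0]+ay_1+by_2$, where $a,b\in\VV^2$ are columns of integral operators.
The linearized return difference is $J_0-b\rho[u]$, where $J_0$ is independent of
$u$ and
\[
\rho[u]w=\sint\bigl(w_1\,\sint u_2+u_1\,\sint w_2\bigr).
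\]
Here $m=N=2$, so \eqref{eq:test} is one identity. With $\beta=J_0^{-1}b$ it reads
\[
\beta\,(\rho[u]\beta)\,\rho[u]=0.
\]
The ring $\VV$ has no zero divisors. The input $u=(1,0)$ therefore forces
$\beta_2=0$, and $u=(0,1)$ forces $\beta_1=0$. Hence $c@d$ has finite degree if
and only if $b=0$, that is, the controller ignores the lateral position $y_2$.
The controller of \cite{GDE} uses $y_2$. So its closed loop has Volterra kernels
of arbitrarily high order, even after the small angle approximation.
\end{exam}

\section{Conclusions}

For finite Volterra series with separable kernels, it was shown that the
composition inverse and the feedback product are finite Volterra series exactly
when the sensitivity is polynomial in the input. This condition has a finite form
whose length depends only on the number of inputs and the degree. It is
equivalent to the triangularity of a closed-loop realization, and it excludes
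escape wherever the kernel factors are analytic. Two questions are not settled
here. The first is whether the condition remains sufficient for kernels which are
not separable. The second is whether an inverse of finite degree always has
degree at most $N^{m-1}$, as Gabber's bound for polynomial automorphisms
\cite{BCW} would suggest. Example~\ref{ex:chain} shows that no smaller bound is
possible.

\end{document}
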